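# Randomness and Memory Together Beat Deterministic Gradient Methods under a Bottom Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace methods with memory combine random directions with directions retained from earlier iterations. We show that this combination can be polynomially faster than every deterministic method, for smooth convex objectives with exact gradients and in arbitrarily high dimension.

Let $f$ be convex and $L$-smooth, with at most $k$ Hessian eigenvalues below $\lambda$ at each point. The corresponding flat directions are unknown, may move, and may have zero curvature. We give a method that stores a Gaussian distribution on $O(k)$ directions and reaches accuracy $\epsilon$ in $\tilde O(k\sqrt{L/\lambda})$ iterations, each a batch of polynomially many gradient queries. This extends the iteration count of conjugate gradients from quadratics to the whole class, and it is optimal up to logarithms. Deterministic methods with polynomial batches need $\tilde\Omega(k^{3/2}\sqrt{L/\lambda})$ iterations.

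For spiked Hessians, the advantage also holds in the total number of gradients. A simpler randomised method uses $O(k\log(1/\epsilon))$ gradients, together with scalar queries inside its memory. Deterministic methods need $\tilde\Omega(k^{3/2})$.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x)$$
for a convex $L$-smooth function $f$, with $n$ so large that a full gradient is expensive. Stochastic subspace descent (SSD) [14] replaces the gradient by a few random directional derivatives. Ghosh, Ng, Poirion and Takeda [10] add a *guidance vector* that is kept for many iterations, a principle they call persistence of memory.

### 1.1 Motivation

For unstructured objectives, the total cost bound in [10] equals that of gradient descent. The local analysis in that paper points to a setting where memory should give more. If the Hessian has a gap at the bottom of its spectrum, then few directions are slow, and they are worth remembering. That analysis needs strong convexity, three derivatives and a starting point near the minimiser.

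This raises two questions. How much can be gained from a bottom spectral gap globally? And does the randomness contribute anything that memory alone could not?

For quadratics, randomness is unnecessary. If $k$ eigenvalues lie below $\lambda$, conjugate gradients converge in $\tilde O(k\sqrt\kappa)$ iterations, where $\kappa=L/\lambda$ [1]. Randomness also gives no polynomial gain for general smooth convex functions in high dimension [7, 24]. We show that it does give one for convex functions with a bottom spectral gap.

### 1.2 Overview of the Results

Let $\mathcal F_k$ be the class with at most $k$ Hessian eigenvalues below $\lambda$ at each point. Let $\mathcal S_k$ be the *spiked* class, in which the Hessian is $LI$ minus a positive semidefinite matrix of trace at most $kL$.

| Class | Resource | Randomised | Deterministic |
|---|---|---|---|
| $\mathcal F_k$ | iterations, with polynomial batches | $\tilde\Theta(k\sqrt\kappa)$ | $\tilde\Omega(k^{3/2}\sqrt\kappa)$ |
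| $\mathcal S_k$ | gradients, with polynomially many extra scalar queries | $O(k\log(1/\epsilon))$ | $\tilde\Omega(k^{3/2})$ |

The two randomised upper bounds are our main contribution. Both are global and independent of $n$. Neither assumes strong convexity, a growth condition or a Lipschitz Hessian.

The first bound counts iterations, and its batches have size polynomial in $k$, $\kappa$ and $1/\epsilon$. We do not determine whether $\tilde O(k\sqrt\kappa)$ gradients in total suffice on $\mathcal F_k$. Our constants are large, and we make no claim about practical performance.

### 1.3 Related Works

**Subspace methods.** Guided and accelerated random subspace methods are analysed in [5, 10, 20]. For convex objectives their rates are either polynomial in $1/\epsilon$ or depend on the smallest curvature. Minimising over remembered directions is the basis of sequential subspace optimisation [16].

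**Flat directions.** Gladin, Alkousa and Gasnikov [11] obtain $\tilde O(k\sqrt\kappa)$ gradients when the flat subspace is fixed and known. Davis, Drusvyatskiy and Jiang [6] obtain nearly linear local convergence under fourth-order growth. For all of $\mathcal F_k$, the best dimension-free bound we know in the literature is Nesterov's $O(\sqrt{LR^2/\epsilon})$ [19], where $R$ is the initial distance to a minimiser.

**The power of randomisation.** Polynomial batches form the standard model of highly parallel optimisation [4, 17]. Randomised smoothing helps in that model by a factor that depends on the dimension and disappears when the dimension is large [4, 8]. Separations from deterministic methods are known for finite sums [24], nonsmooth nonconvex problems [13] and zeroth-order oracles [22]. We know of no earlier dimension-free polynomial separation for smooth convex minimisation with exact gradients.

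**Borrowed ideas.** Our potential is a truncated form of the Gaussian variational objective [21]. Adaptive Gaussian covariances also appear in bandit convex optimisation [15]. The alternation between a first-order routine and a change of metric follows rescaled perceptron methods [9]. Our second algorithm is a nonlinear relative of the randomised range finder [12]. The lower bounds use resisting oracles [18], chain quadratics [19], interpolation through convex conjugates [23] and random rotations [17, 24].

### 1.4 Structure and Notation of the Paper

Section 2 gives the algorithms and theorems, Section 3 gives examples, and Section 4 explains the proofs. Complete proofs are in the appendices.

Norms are Euclidean or operator norms. The letters $\xi$ and $\gamma$ denote a standard Gaussian vector and a standard Gaussian scalar. We write $\log_+=\max(\log,0)$. A tilde hides logarithmic factors in the problem parameters and the number of queries.

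## 2 Main Results

### 2.1 Preliminaries

**Definition 1.** Let $f\in C^2(\mathbb R^n)$ satisfy $0\preceq\nabla^2f\preceq LI$. Let $k\ge1$ be an integer and $0<\lambda\le L$.

- $f\in\mathcal F_k(L,\lambda)$ if, for every $x$, at most $k$ eigenvalues of $\nabla^2f(x)$ are smaller than $\lambda$.
- $f\in\mathcal S_k(L)$ if $\operatorname{tr}(I-\nabla^2f(x)/L)\le k$ for every $x$.

Thus $\mathcal S_k(L)\subset\mathcal F_{2k}(L,L/2)$. We set $\kappa=L/\lambda$ for $\mathcal F_k$ and $\kappa=1$ for $\mathcal S_k$.

Throughout, $f$ has a minimiser $x^*$ with $\|x^*\|\le R$ and value $f^*$, and $0<\epsilon\le LR^2/4$. Put
$$Z=k\kappa LR^2/\epsilon,\qquad \Lambda=\log Z .$$

A *scalar query* returns one value of $f$ or one directional derivative. A *gradient query* returns $f(x)$ and $\nabla f(x)$. An *iteration* is a batch of gradient queries, all chosen before any of their answers is seen.

Both algorithms work with the regularised function
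$$F(x)=f(x)+\tfrac\mu2\|x\|^2,\qquad \mu=\epsilon/(4R^2).$$
It is $2L$-smooth. Its minimiser $\bar x$ has norm at most $R$, and its minimum satisfies $F^*\le f^*+\epsilon/8$.

### 2.2 Algorithms

#### 2.2.1 Gaussian Memory

Set
$$\ell=A_0\Lambda,\qquad \beta=A_1\ell,\qquad r=A_2\sqrt\ell,\qquad \alpha=\frac1{8r\sqrt{\beta\kappa}},$$
where $A_0,A_1,A_2$ are large absolute constants. The method runs in stages. A stage starts with a bound $\Delta$ on the optimality gap and uses
$$\tau=\frac{\Delta}{10\beta k},\qquad \sigma^2=\frac{8\beta\tau}{\lambda}.$$

The state consists of a point $x$ and a covariance matrix $\Sigma$ whose nonzero eigenvalues are at least $\sigma^2$. The range of $\Sigma$ is the memory. Let $P$ be the orthogonal projection onto $\ker\Sigma$, and define
$$G(z)=\mathbb E F(z+\Sigma^{1/2}\xi),\qquad S=\Sigma+\sigma^2P,\qquad z(u)=x+S^{1/2}u,$$
$$g(u)=\frac{G(z(u))-G(x)}{\tau},\qquad K(u)=\frac1\tau\,\Sigma^{1/2}\nabla^2G(z(u))\,\Sigma^{1/2}.$$

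To *inspect* $u$ is to estimate $g(u)$, $\nabla g(u)$ and $K(u)$ to accuracy $e^{-3\ell}$ by sampling. Gradient queries suffice for this, because Stein's identity gives
$$\tau K(u)=\mathbb E\big[\Sigma^{1/2}\nabla F(z(u)+\Sigma^{1/2}\xi)\,\xi^\top\big].$$

After an inspection, with $z=z(u)$, we make the first of the following *moves* whose condition holds for the estimates, if there is one.

- **Shift.** If $g(u)\le-1$, set $x\gets z$.
- **Shrink.** If $g(u)\le40$ and $\|K(u)\|\ge\beta$, let $v$ be a top unit eigenvector of the symmetrised estimate of $K(u)$. Set $x\gets z$ and $\Sigma\gets\Sigma-\ell^{-1}\Sigma^{1/2}vv^\top\Sigma^{1/2}$.
- **Remember.** If $g(u)\le40$ and $\|u\|\ge r/4$, set $\Sigma\gets\Sigma+(z-x)(z-x)^\top/(16\ell)$ and then $x\gets(x+z)/2$.

After each move, the eigenvalues of $\Sigma$ below $\sigma^2$ are set to zero.

**Algorithm 1 (Descent with Gaussian memory).** Start with $x=0$ and $\Delta=LR^2/2$.

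1. If $\Delta\le\epsilon/2$, return $x$. Otherwise set $\Sigma\gets0$.
2. Set $y\gets0$. Whenever a move is made below, return to this line.
3. Perform the following *sweep* $\lceil2\ell\rceil$ times.
   - Put $\chi(u)=\|u\|^2/(2r^2)-\langle y,u\rangle$, $a\gets0$, $m(\cdot)\gets0$ and $b\gets\arg\min_{\|u\|\le r}\chi(u)$.
   - Repeat $\lceil3/\alpha\rceil$ times: set $p=(1-\alpha)a+\alpha b$, inspect $a$, $p$ and $2a-p$ in one batch, and update
$$m\gets(1-\alpha)m+\alpha\big[g(p)+\langle\nabla g(p),\cdot-p\rangle\big],$$
$$b\gets\arg\min_{\|u\|\le r}(m+\chi)(u),\qquad a\gets(1-\alpha)a+\alpha b .$$
   - Inspect $a$, and set $y\gets2(y-\nabla m)$.
4. Set $\Delta\gets\Delta/2$ and go to line 1.

#### 2.2.2 Remembering a Noisy Trajectory

For a subspace $V$ and $u\in V^\perp$, define
$$F_V(u)=\min_{v\in V}F(u+v),\qquad \Theta(u)=u-\frac{\nabla F_V(u)}{L+\mu}.$$
Evaluating $\Theta$ takes a minimisation along $V$, which needs only scalar queries, followed by one gradient query.

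**Algorithm 2 (Noisy descent with memory).** Start with $V=\{0\}$ and repeat the following *epoch* $O(\log(LR^2/\epsilon))$ times.

1. Apply $\Theta$ to $0$ a total of $300k$ times, and call the result $u_0$. Set $\sigma=\|\Theta(u_0)-u_0\|$.
2. For $t=0,\dots,k-1$, set $u_{t+1}=\Theta(u_t+\sigma\xi_t)$, with independent standard Gaussians $\xi_t$ on $V^\perp$.
3. Set $V\gets V+\operatorname{span}(u_0,\dots,u_k)$.

Return the minimiser of $F$ over $V$. Appendix C specifies how accurately the minimisations are performed.

### 2.3 Guarantees for Iteration and Computational Complexities

**Theorem 1 (Iteration complexity).** Let $f\in\mathcal F_k(L,\lambda)$. With probability at least $9/10$, Algorithm 1 returns $x$ with $f(x)-f^*\le\epsilon$ within
$$O\big(k\sqrt\kappa\,\Lambda^4\big)$$
iterations of $Z^{O(1)}$ queries each, and $\operatorname{rank}\Sigma\le11k$ in every state.

**Theorem 2 (Computational complexity).** Let $f\in\mathcal S_k(L)$. Algorithm 2 returns $x$ with $\mathbb Ef(x)-f^*\le\epsilon$ using
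$$O\big(k\log(LR^2/\epsilon)\big)$$
gradient queries. Its expected number of scalar queries is polynomial in $k$ and $\log(nZ)$.

### 2.4 Lower Bounds

**Theorem 3.** There are absolute constants $A,c>0$ such that the following holds. Let $N\ge2$ and $LR^2/\epsilon\ge2^{16}k^6\kappa^2$. In the statements about $\mathcal F_k$, assume also that $\kappa\ge64$.

**(a)** Let $k\ge A\log N$ and $n\ge3N+2$. Consider a deterministic algorithm that makes at most $N$ queries in total. Its gradient queries form at most $T$ iterations, and its scalar queries may be made adaptively at any time. If it reaches accuracy $\epsilon$ on all of $\mathcal F_k(L,\lambda)$, then
$$T\ge c\,k^{3/2}\sqrt{\frac{\kappa}{\log N}}\;\log\frac{LR^2}{\epsilon}.$$
The same bound, with $\kappa=1$, holds for $\mathcal S_k(L)$.

**(b)** Consider a randomised algorithm that makes at most $N$ gradient queries in $T$ iterations, and no other queries. Suppose $n$ is sufficiently large and the algorithm reaches accuracy $\epsilon$ with probability at least $1/2$ on every $f\in\mathcal F_k(L,\lambda)$. Then
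$$T\ge c\,k\sqrt\kappa\,\log(LR^2/\epsilon).$$

When $Z$, $N$ and $n$ are suitable polynomials in $k$, both algorithms therefore beat every deterministic competitor by a factor $\tilde\Omega(\sqrt k)$.

## 3 Applications to Machine Learning

**Smoothed priors.** Let $X$ have a log-concave law, and let $e^{-f}$ be the density of $X+\xi$. Then $f$ is convex and
$$\nabla^2f(x)=I-\operatorname{Cov}(X\mid X+\xi=x).$$
Suppose $X$ stays within distance $\sqrt k$ of an unknown $k$-dimensional subspace. Convexity bounds the conditional covariance by $I$, so its trace is at most $2k$. Hence $f\in\mathcal S_{2k}(1)$. Adding any convex $L$-smooth data term gives a function in $\mathcal F_{4k}(L+1,1/2)$.

**Estimators with few degrees of freedom.** If a $C^2$ function $f$ is the Moreau envelope of a convex function, then $x-\nabla f(x)/L$ is the associated proximal estimator. Its divergence is Stein's count of degrees of freedom. The condition $f\in\mathcal S_k(L)$ says exactly that this count never exceeds $k$.

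**Spiked models.** A quadratic whose Hessian is the spiked covariance considered in [10] belongs to $\mathcal S_1$. Theorem 2 allows many spikes, whose directions and strengths vary with $x$.

## 4 Proof Ideas

### 4.1 Why Deterministic Methods Lose

A function in $\mathcal F_k$ can look flat along many more than $k$ directions, provided that they are tested separately. We show that on any $N$ points it can imitate a quadratic whose spectral gap is smaller by a factor of about $k/\log N$. A deterministic algorithm cannot tell the two apart, and it loses the square root of this factor. The obstruction resembles the one for deterministic volume computation [2]: the convex hull of a few points occupies little of a convex body.

### 4.2 Gaussian Memory

Algorithm 1 tests each new direction while all remembered directions are being perturbed at random. A direction that remains flat under this test adds entropy to the Gaussian at little cost in expected value. Outside $k$ directions, the spectral gap makes variance costly, so there can be only $\tilde O(k)$ moves per stage.

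When no move is available, each sweep halves the slope of an affine lower bound on $g$. After logarithmically many sweeps, this bound certifies that the optimality gap has halved.

### 4.3 Spiked Hessians

On $\mathcal S_k$, the map $\Theta$ has divergence at most $k$. It therefore removes all but about $k$ dimensions of any noise injected into it. Convexity prevents it from removing the noise in the direction of a distant minimiser. Thus $k$ noisy steps span a vector that has constant correlation with that direction.

## A Mathematical Tools Needed

For a covariance $\Sigma$ with eigenvalues $s_1\ge s_2\ge\cdots$, define
$$\operatorname{Ent}(\Sigma)=\sum_i\log_+(s_i/\sigma^2).$$

**Lemma 1 (Cost of noise).** If $f\in\mathcal F_k(L,\lambda)$, then
$$\mathbb EF(x+\Sigma^{1/2}\xi)-F(x)\ge\frac\mu2\operatorname{tr}\Sigma+\frac\lambda2\sum_{i>k}s_i .$$

*Proof.* The derivative of $t\mapsto\mathbb EF(x+\sqrt t\,\Sigma^{1/2}\xi)$ is $\frac12\mathbb E\operatorname{tr}(\Sigma\nabla^2F)$. At each point, $\nabla^2F\succeq\mu I+\lambda(I-\Pi)$ for some orthogonal projection $\Pi$ of rank at most $k$. Since $\operatorname{tr}(\Sigma\Pi)\le s_1+\dots+s_k$, integrating over $[0,1]$ gives the claim. ∎

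**Lemma 2 (Nearby Gaussians).** Let $\ell\ge2$ and let $\psi:\mathbb R\to[0,e^\ell]$ be measurable. For $|t|\le\ell^{-1/2}$ and $1-1/\ell\le s\le1$,
$$\mathbb E\psi(t+\gamma)\le e^2\,\mathbb E\psi(\gamma)+2,\qquad \mathbb E\psi(\gamma)\le e^4\,\mathbb E\psi(\sqrt s\,\gamma)+2 .$$

*Proof.* On $[-2\sqrt\ell,2\sqrt\ell]$, the two density ratios are at most $e^2$ and $e^4$. Each of $t+\gamma$ and $\gamma$ leaves this interval with probability at most $2e^{-\ell}$. ∎

**Lemma 3 (Entropy updates).** Suppose the nonzero eigenvalues of $\Sigma$ are at least $\sigma^2$, and let $\ell\ge2$. For a unit vector $v$ and any $w\ne0$,
$$\operatorname{Ent}(\Sigma-\ell^{-1}\Sigma^{1/2}vv^\top\Sigma^{1/2})\ge\operatorname{Ent}(\Sigma)-1,$$
$$\operatorname{Ent}(\Sigma+ww^\top)\ge\operatorname{Ent}(\Sigma)+\log\big(\tfrac12w^\top S^{-1}w\big).$$

*Proof.* By eigenvalue interlacing, $\operatorname{Ent}(\Sigma')$ is the maximum, over subspaces $E$, of the log-determinant of the compression of $\Sigma'/\sigma^2$ to $E$.

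Take $E=\operatorname{range}\Sigma$. The first update multiplies the determinant by at least $1-1/\ell$. The second multiplies it by $1+w^\top\Sigma^+w$.

If $Pw\ne0$, taking $E=\operatorname{range}\Sigma+\mathbb Rw$ for the second update gives the factor $\|Pw\|^2/\sigma^2$ instead. The last two factors sum to at least $w^\top S^{-1}w$. ∎

## B Proof for Iteration Complexity (Theorem 1)

Consider a stage that starts with $F(x)-F^*\le\Delta$. This holds for the first stage. Define
$$\Gamma=G(x)-F^*,\qquad \Phi=\Gamma-\tau\operatorname{Ent}(\Sigma).$$
Initially $\Phi\le\Delta$. Steps 1–3 show inductively that this remains true. The constants $A_1$ and $A_2$ are fixed in Step 3, independently of $A_0$.

**Step 1: Bounds on the state.** Suppose $\Phi\le\Delta$. For $i>k$,
$$\tau\log_+(s_i/\sigma^2)\le\tau s_i/\sigma^2\le\lambda s_i/4 .$$
For $i\le k$, the inequality $\log_+(ab)\le\log_+a+b$, with $b=\mu s_i/(4\tau)$, gives
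$$\tau\log_+(s_i/\sigma^2)\le\tau\log(L/\mu)+\mu s_i/4 .$$
Also $k\tau\log(L/\mu)\le2k\tau\Lambda\le\Delta$. Lemma 1 therefore gives $\tau\operatorname{Ent}(\Sigma)\le\Delta+\Gamma/2$. Combining this with Lemma 1 and strong convexity, we obtain
$$\Phi\ge-\Delta,\qquad \Gamma\le4\Delta,\qquad \operatorname{tr}\Sigma+\|x-\bar x\|^2\le8\Delta/\mu, \tag{1}$$
$$\operatorname{rank}\Sigma\le k+\frac{2\Gamma}{\lambda\sigma^2}=k+\frac{\Gamma}{4\beta\tau}\le11k . \tag{2}$$

The function $g$ is convex and $L_g$-smooth, where $L_g=2L\|S\|/\tau=O(\ell Z)$. The point $u^*=S^{-1/2}(\bar x-x)$ satisfies $\|u^*\|^2=O(Z)$. We choose $A_0$ so large that
$$9r^2L_g\le e^\ell,\qquad \|u^*\|\le e^\ell,\qquad 100(1+2r)\le e^\ell . \tag{3}$$

**Step 2: Sampling.** Every inspected point has $\|u\|\le3r$. Take $\xi$ on the range of $\Sigma$. By (1)–(3), the one-sample estimators of $g$, $\nabla g$ and $K$ have second moments $Z^{O(1)}$.

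By Chebyshev's inequality and a union bound, $Z^{O(1)}$ fresh samples per inspection make all estimates within the claimed iteration budget accurate, with probability at least $9/10$. We work on this event. Each estimated tangent plane of $g$ is then within $0.01$ of the true one, both on the ball $\|u\|\le r$ and at $u^*$.

**Step 3: Every move lowers $\Phi$ by at least $\tau/2$.** Removing eigenvalues below $\sigma^2$ leaves the entropy unchanged. By Jensen's inequality, it does not increase $\Gamma$. So it suffices to examine the three updates themselves. For a shift, the claim is immediate.

*Shrink.* For a unit vector $v$, put $d=\Sigma^{1/2}v$ and
$$\psi(t)=\tau^{-1}\,\mathbb E\big[d^\top\nabla^2F(z+td+\zeta)\,d\big],\qquad \zeta\sim N(0,\Sigma-dd^\top). \tag{4}$$
Then $0\le\psi\le L_g\le e^\ell$ and $\mathbb E\psi(\gamma)=v^\top K(u)v$. For the chosen $v$, this expectation is at least $\beta/2$. By Lemma 2, reducing the covariance lowers the expected value at $z$ by
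$$\frac\tau2\int_{1-1/\ell}^1\mathbb E\psi(\sqrt s\,\gamma)\,ds\ge\frac{\tau(\beta/2-2)}{2e^4\ell}\ge43\tau,$$
provided $A_1$ is large. Moving the centre to $z$ costs at most $41\tau$. By Lemma 3, the loss of entropy costs at most $\tau$.

*Remember.* The new value of $\Gamma$ exceeds the old one by $\tau\,\mathbb Eg(tu)$, where $t=\frac12+\gamma/(4\sqrt\ell)$. Convexity and smoothness give, for every real $t$,
$$g(tu)\le t\,g(u)+\tfrac12L_g\|u\|^2\,[t(t-1)]_+ .$$
Moreover,
$$\mathbb E[t(t-1)]_+\le\frac{\mathbb E[\gamma^2\mathbf 1_{|\gamma|>2\sqrt\ell}]}{16\ell}\le e^{-\ell}.$$
Hence $\Gamma$ rises by at most $21\tau$. By Lemma 3, the entropy rises by at least
$$\log\frac{\|u\|^2}{32\ell}\ge\log\frac{A_2^2}{512}\ge22,$$
provided $A_2$ is large.

By (1), a stage therefore has at most $4\Delta/\tau=40\beta k$ moves.

**Step 4: Local smoothness.** We claim that if $\|K(u)\|\le2\beta$, then
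$$g(u+h)\le g(u)+\langle\nabla g(u),h\rangle+16\beta\kappa\|h\|^2\qquad\text{for }\|h\|\le\frac1{2\sqrt\ell}. \tag{5}$$

Let $v$ be a unit vector in the range of $\Sigma$. The second derivative of $t\mapsto g(u+tv)$ is $\mathbb E\psi(t+\gamma)$, with $\psi$ as in (4). For $|t|\le\ell^{-1/2}$, Lemma 2 bounds it by $2e^2\beta+2\le16\beta$. Along $\ker\Sigma$, second derivatives are at most $2L\sigma^2/\tau=16\beta\kappa$.

Split $h=h_1+h_2$ between these two subspaces. The inequality $g(u+h)\le\frac12g(u+2h_1)+\frac12g(u+2h_2)$ now gives (5).

**Step 5: A sweep without moves.** Suppose that $\|y\|\le8/r$ and that the sweep finishes without a move. Define
$$\mathrm{gap}=(g+\chi)(a)-(m+\chi)(b).$$
Initially $\mathrm{gap}\le8$. We show by induction that after $t$ updates,
$$\mathrm{gap}\le8(1-\alpha)^t+0.01 . \tag{6}$$

The affine function $m$ is a convex combination of zero and estimated tangent planes. Since $g(0)=0$, we have $m(0)\le0.01$. Thus (6) implies
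$$g(a)\le\mathrm{gap}-\chi(a)+m(0)\le16.02 .$$
No shrink occurred at $a$, so $\|K(a)\|\le2\beta$. Next, $\|p-a\|\le2\alpha r=1/(4\sqrt{\beta\kappa})$, so (5) gives
$$g(p)+g(2a-p)\le2g(a)+2 .$$
No shift occurred at $2a-p$, so $g(p)\le36$. No shrink occurred at $p$, so
$$\|K(p)\|\le2\beta . \tag{7}$$

Let primes denote the updated quantities, and let $l$ be the true tangent plane of $g$ at $p$. Since $a'-p=\alpha(b'-b)$, inequality (5) and convexity give
$$(g+\chi)(a')\le(1-\alpha)(g+\chi)(a)+\alpha(l+\chi)(b')+\frac{\|b'-b\|^2}{4r^2}.$$
The point $b$ minimises the $r^{-2}$-strongly convex function $m+\chi$ over the ball. Hence
$$(m'+\chi)(b')\ge(1-\alpha)\Big[(m+\chi)(b)+\frac{\|b'-b\|^2}{2r^2}\Big]+\alpha(l+\chi)(b')-0.01\alpha .$$
Subtracting, and using $\alpha\le1/2$, proves (6) for $t+1$.

At the end of the sweep, $\mathrm{gap}\le0.41$. The last inspection produced no move, so $g(a)\ge-1.01$ and $\|a\|<r/4$. It follows that $(m+\chi)(b)\ge-3.42$. On the other hand,
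$$(m+\chi)(b)\le m(0)-r\|y-\nabla m\|+\tfrac12 .$$
Together with $m(0)\le0.01$, this gives
$$m(0)\ge-4,\qquad \|2(y-\nabla m)\|\le8/r . \tag{8}$$
In particular, the next sweep also starts with $\|y\|\le8/r$.

**Step 6: The end of a stage.** Suppose that $J=\lceil2\ell\rceil$ consecutive sweeps make no move. Denote their final affine functions by $m_0,\dots,m_{J-1}$, and let $y_J$ be the final value of $y$. Set
$$\bar m=\sum_{j<J}2^{-j-1}m_j .$$
The updates of $y$ telescope to $\nabla\bar m=-2^{-J-1}y_J$. By (3) and (8), $\bar m(u^*)\ge-5$.

The function $\bar m$ is a nonnegative combination of estimated tangent planes, with total weight in $[1/2,1]$. Hence some true tangent plane, taken at a point $p$ satisfying (7), is at least $-11$ at $u^*$. With $z=z(p)$, this reads
$$G(x)-11\tau\le G(z)+\langle\nabla G(z),\bar x-z\rangle .$$

Now average the tangent inequality for $F$ at $z+\Sigma^{1/2}\xi$, evaluated at $\bar x$. Stein's identity gives
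$$G(z)+\langle\nabla G(z),\bar x-z\rangle\le F^*+\tau\operatorname{tr}K(p).$$
By (2) and (7),
$$\Gamma\le11\tau+2\beta\tau\operatorname{rank}\Sigma\le11\tau+2\beta k\tau+\Gamma/2 .$$
Therefore $F(x)-F^*\le\Gamma\le5\beta k\tau=\Delta/2$, as the next stage requires.

**Step 7: Counting.** There are $O(\Lambda)$ stages and $O(k\Lambda)$ moves per stage. Each move, and the end of each stage, is preceded by $O(\Lambda)$ sweeps. A sweep takes $O(\sqrt\kappa\,\Lambda)$ iterations. The product is $O(k\sqrt\kappa\,\Lambda^4)$, and the output satisfies $f(x)-f^*\le\epsilon/2+\epsilon/8$. ∎

## C Proof for Computational Cost (Theorem 2)

**Step 1: The reduced map.** The inverse of $\nabla^2F_V$ is the compression of $(\nabla^2F)^{-1}$ to $V^\perp$. By interlacing, the $i$-th smallest eigenvalue of $\nabla^2F_V$ is at least that of $\nabla^2F$, and it is at most $L+\mu$. Hence
$$0\preceq\nabla\Theta\preceq I,\qquad \operatorname{tr}\nabla\Theta\le k .$$
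In particular, $\Theta$ is monotone and 1-Lipschitz, and
$$\langle(y-\Theta y)-(y'-\Theta y'),\,\Theta y-\Theta y'\rangle\ge0 . \tag{9}$$
Its fixed point $\bar u$ is the projection of $\bar x$ onto $V^\perp$.

Let $D=\|\bar u\|=\operatorname{dist}(\bar x,V)$, and let $D_+$ be this distance after one epoch. We first assume exact minimisation and prove
$$\mathbb ED_+^2\le\tfrac{255}{256}D^2 . \tag{10}$$

**Step 2: The noiseless steps.** The map $\Theta$ is gradient descent with unit step on the 1-smooth convex function $F_V/(L+\mu)$. After $150k$ steps the optimality gap is at most $D^2/(300k)$. Gradient norms do not increase, so each of the next $150k$ steps gains at least $\sigma^2/2$. Thus $\sigma\le D/(150k)$.

Translate so that $u_0=0$, and call the fixed point $w$. Then $\|w\|\le D$. If $\|w\|\le D/2$, then (10) already holds. Otherwise $\sigma>0$, and from now on we use only
$$\|\Theta(0)\|\le\sigma\le\frac{\|w\|}{60k}. \tag{11}$$

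**Step 3: The noisy steps stay close.** Put $d_t=u_{t+1}-u_t$ and $a_t=(\mathbb E\|u_t\|^2)^{1/2}$. Stein's identity gives $\mathbb E\langle\xi_t,u_{t+1}\rangle\le k\sigma$. Apply (9) to $u_t+\sigma\xi_t$ and $0$, and take expectations:
$$\mathbb E\|u_{t+1}-\Theta(0)\|^2+\mathbb E\|d_t-\Theta(0)\|^2\le a_t^2+2k\sigma^2 . \tag{12}$$
Thus $a_{t+1}\le\sigma+(a_t^2+2k\sigma^2)^{1/2}$. By induction,
$$a_t\le(t+\sqrt{2kt})\,\sigma\le3k\sigma\qquad(t\le k).$$

The first term in (12) is at least $a_{t+1}^2-6k\sigma^2$. Summing (12) therefore gives $\sum_t\mathbb E\|d_t-\Theta(0)\|^2\le8k^2\sigma^2$, and so
$$\sum_{t<k}\mathbb E\|d_t\|^2\le16k^2\sigma^2 . \tag{13}$$

**Step 4: A well-aligned vector in the new memory.** For the analysis only, set
$$s_t=\operatorname{sign}\langle\xi_t,w\rangle,\qquad p=\frac1k\sum_{t<k}(1+s_t)\,d_t .$$
The vector $p$ lies in the new memory. Write $\mathbb E_t$ for expectation conditional on the steps before $\xi_t$ is drawn. Reflecting $\xi_t$ in the hyperplane $w^\perp$, and using the Lipschitz property, shows that $\|\mathbb E_t[s_td_t]\|\le\sigma$.

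Decompose $kp$ into $u_k$, the sum of these conditional means, and a martingale. By (13),
$$(\mathbb E\|p\|^2)^{1/2}\le3\sigma+\sigma+4\sigma=8\sigma . \tag{14}$$

Next apply (9) to $u_t+\sigma\xi_t$ and $w$:
$$\langle d_t,w\rangle\ge\sigma\langle\xi_t,w\rangle-\sigma\langle\xi_t,u_{t+1}\rangle+\langle d_t,u_{t+1}\rangle .$$
Multiply by $1+s_t\ge0$, average over $t$, and take expectations. We bound the three terms on the right in turn.

- The first contributes $\sqrt{2/\pi}\,\sigma\|w\|$.
- For the second, split $u_{t+1}=\Theta u_t+(u_{t+1}-\Theta u_t)$. The first part costs at most $\sigma\,\mathbb E\|\Theta u_t\|\le4k\sigma^2$. By monotonicity, $\langle\xi_t,u_{t+1}-\Theta u_t\rangle\ge0$, and its mean is at most $k\sigma$. The second part therefore costs at most $2k\sigma^2$.
- For the third, we have $\sum_t\langle d_t,u_{t+1}\rangle\ge\frac12\sum_t\|d_t\|^2$ and $\mathbb E[s_t\langle d_t,u_{t+1}\rangle]\ge-3k\sigma^2-\mathbb E\|d_t\|^2$. By (13), it costs at most $11k\sigma^2$.

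Using (11), we conclude that
$$\mathbb E\langle p,w\rangle\ge\sqrt{2/\pi}\,\sigma\|w\|-17k\sigma^2\ge\tfrac12\sigma\|w\| .$$
With $\theta=\|w\|/(128\sigma)$, this and (14) give
$$\mathbb E\|w-\theta p\|^2\le\tfrac{255}{256}\|w\|^2 .$$
Since $D_+\le\|w-\theta p\|$, we obtain (10).

**Step 5: Inexact minimisation.** For a small absolute constant $c_1$, set
$$\sigma_0=\frac{c_1}{k}\sqrt{\epsilon/L},\qquad \delta=\frac{c_1\sigma_0}{k}.$$
Evaluate $\Theta$ with error at most $\delta$, and add $\sigma_0$ to the value of $\sigma$ in line 1. Since $\Theta$ is 1-Lipschitz, $t$ inexact steps stay within $t\delta$ of the exact steps driven by the same noise.

Suppose $D\ge1200k\sigma_0$. Then
$$\|w\|\le(1+c_1)D,\qquad \|\Theta(u_0)-u_0\|\le\sigma\le D/(120k).$$
So either $\|w\|\le D/2$ or (11) holds. In the second case, the errors change $\theta p$ by at most $4k\delta\theta\le c_1\|w\|$. For small $c_1$, both cases give $\mathbb ED_+^2\le\frac{299}{300}D^2$.

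We always have $D_+\le D$. After $j$ epochs, therefore,
$$\mathbb ED^2\le(299/300)^jR^2+(1200k\sigma_0)^2 .$$
This is at most $\epsilon/(2L)$ for some $j=O(\log(LR^2/\epsilon))$. Since $\min_VF-F^*\le LD^2$, a final minimisation to accuracy $\epsilon/8$ gives $\mathbb Ef(x)-f^*\le\epsilon$.

Each epoch uses $O(k)$ gradients, and $\dim V=O(k\Lambda)$. Strong convexity places the minimiser of $F(u+\cdot)$ over $V$ in the ball of radius $2L(R+\|u\|)/\mu$. The ellipsoid method [3, Section 2.2] locates it to within $\delta$ in
$$O\Big((\dim V)^2\log\frac{L(R+\|u\|)}{\mu\delta}\Big)$$
steps, each using $\dim V+1$ scalar queries. At every evaluation point, $\mathbb E\|u\|=O(\sqrt n\,R)$. Jensen's inequality gives the stated bound on scalar queries. ∎

## D Proof for the Lower Bounds (Theorem 3)

### D.1 A Chain with Few Small Eigenvalues

**Lemma 4.** Let $k'\ge1$ be an integer, $0<\lambda'\le L/32$ and $M_0=k'\sqrt{L/\lambda'}$. Suppose that $LR^2/\epsilon\ge(16M_0)^4$, and let $M$ be an integer with
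$$2\le M<\tfrac1{16}M_0\log(LR^2/\epsilon). \tag{15}$$
Then there is a quadratic $Q_0$ on $\mathbb R^M$ with the following properties.

1. Its Hessian is tridiagonal, positive definite and at most $\frac L2I$, with at most $k'$ eigenvalues below $\lambda'$.
2. Its linear term involves only the first coordinate.
3. Its minimum is $0$, attained at a point of norm at most $R/2$.
4. $Q_0(\omega)>2\epsilon$ whenever $\omega_M=0$.

*Proof.* Put
$$q=1-\sqrt{8\lambda'/L},\qquad h=\lceil M/(2k')\rceil,\qquad \nu_j=q^{-\operatorname{dist}(j,\,2h\mathbb Z)} .$$
Fix the constant $\omega_0=Rq^h/(2\sqrt M)$, and define $Q_0=\sum_{j=1}^M E_j$, where
$$E_j=\frac L{16}\min(\nu_{j-1},\nu_j)^2\Big(\frac{\omega_j}{\nu_j}-\frac{\omega_{j-1}}{\nu_{j-1}}\Big)^2 .$$
The unique minimiser is $\omega_j=\omega_0\nu_j$, which has norm at most $R/2$.

Each $E_j$ has the form $\frac L{16}(\omega_i-q\omega_{i'})^2$, where $i'$ is the endpoint with the larger weight $\nu$. This gives the upper bound on the Hessian.

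The sequence $\nu_0,\dots,\nu_M$ has at most $k'$ local maxima. Restrict the homogeneous part of $Q_0$ to the vectors that vanish at these indices. For each other index $i\ge1$, choose a neighbour $i'$ of larger weight. Only a local maximum can be chosen twice, so
$$\sum_i(\omega_i-q\omega_{i'})^2\ge(1-q)^2\|\omega\|^2 .$$
Hence at most $k'$ eigenvalues lie below $\lambda'$.

If $\omega_M=0$, the Cauchy–Schwarz inequality gives
$$Q_0(\omega)\ge\frac{L\omega_0^2}{16M}=\frac{LR^2q^{2h}}{64M^2}.$$
Finally, $2h\log(1/q)\le6M/M_0+2$ and $\log M^2\le\log M_0^2+2M/M_0-2$. Therefore
$$\log(128M^2q^{-2h})\le\log(128M_0^2)+8M/M_0<\log(LR^2/\epsilon),$$
which proves property 4. ∎

For a matrix $W$ with orthonormal columns $w_1,\dots,w_M$, we extend the chain to $\mathbb R^n$ by
$$Q(x)=Q_0(W^\top x)+\tfrac L4\|x-WW^\top x\|^2 . \tag{16}$$

### D.2 Imitating a Quadratic on a Finite Set

**Lemma 5.** Let $Q$ be a quadratic whose Hessian satisfies $0\prec H\preceq\frac L2I$ and has at most $k'<n$ eigenvalues below $\lambda'$. Let $X$ be a finite set with $|X|\ge2$, and let $p\ge4\log|X|$ be an even integer. Then some smooth convex function $f$ has the same values and gradients as $Q$ on $X$ and satisfies, at every point,
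$$\nabla^2f=B(I+B/L)^{-1}$$
for a matrix $B\succeq0$ with
$$\operatorname{tr}\big[s(sI+B)^{-1}\big]\le k'+6ps/\lambda'\qquad\text{for all }s>0. \tag{17}$$

*Proof.* Let $\tilde Q$ be the quadratic with the same minimiser and minimum as $Q$, and with Hessian $\tilde H=(H^{-1}-L^{-1}I)^{-1}\succeq H$. Then
$$Q(x)=\min_z\Big[\tilde Q(z)+\tfrac L2\|z-x\|^2\Big].$$
For $x_i\in X$, the minimum is attained at $a_i=x_i-\nabla Q(x_i)/L$, and these points are distinct.

It suffices to construct a smooth convex function $\tilde f$ that matches $\tilde Q$ to first order at every $a_i$ and whose Hessian satisfies (17). Its Moreau envelope with parameter $L$ is then the required $f$.

Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalue at least $\lambda'$. For $i\ne j$, put
$$t_{ij}=\|\tilde H^{1/2}(a_i-a_j)\|,\qquad d_{ij}=\Pi(a_i-a_j)/t_{ij},$$
so that $\|d_{ij}\|^2\le1/\lambda'$. For small $\eta>0$, define on the range of $\Pi$
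$$\Psi(y)=\Big(\eta^p+\sum_{i\ne j}\langle y,d_{ij}\rangle^p\Big)^{2/p}-\eta^2+\eta\|y\|^2 .$$
This function is smooth, even and strongly convex. Differentiation and Hölder's inequality give, for small $\eta$,
$$\operatorname{tr}\nabla^2\Psi\le2p\,|X|^{4/p}/\lambda'+2\eta n\le6p/\lambda' .$$

Set $\Omega(x)=\Psi^*(\Pi x)$, where $\Psi^*$ is the convex conjugate. Its Hessian is $(\nabla^2\Psi)^{-1}$ on the range of $\Pi$ and zero on the complement. It therefore satisfies (17). Also $\Omega(0)=0$ and $\nabla\Omega(0)=0$. Since $\Psi(y)\ge\langle y,d_{ij}\rangle^2-\eta^2$, for small $\eta$ we have
$$\Omega(a_i-a_j)\le t_{ij}^2/4+\eta^2<t_{ij}^2/2 .$$
Consequently, the functions
$$h_j(x)=\tilde Q(a_j)+\langle\nabla\tilde Q(a_j),x-a_j\rangle+\Omega(x-a_j)$$
satisfy $h_j(a_i)<h_i(a_i)$ whenever $j\ne i$.

Define $\tilde f(x)=\mathbb E\max_j(h_j(x)+\zeta_j)$, where the $\zeta_j$ are independent and centred, with a smooth density of sufficiently small support. Then $\tilde f$ is smooth and equals $h_i$ near $a_i$. Its Hessian dominates a convex combination of the Hessians of the $h_j$. The left side of (17) is convex and decreasing in $B$, so (17) holds for $\tilde f$. ∎

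### D.3 Deterministic Algorithms

We may assume $1\le T\le N$. Let $p$ be the least even integer with $p\ge4\log(N+2)$. Take $s=2\lambda$ for $\mathcal F_k$ and $s=L$ for $\mathcal S_k$, and set
$$k'=\lfloor k/4\rfloor,\qquad \lambda'=24ps/k,\qquad M=T+1 .$$
If $A$ is large, then $\lambda'\le L/32$. Also $M_0^2\le k^3\kappa$. Suppose that (15) holds, so that Lemma 4 applies.

Answer the queries according to (16), choosing the columns of $W$ as the algorithm runs. At the $t$-th batch of gradient queries, choose $w_t$ orthogonal to the earlier columns and to all points and directions queried so far, including that batch. At the end, choose the remaining columns orthogonal to all these vectors and to the output. The condition $n\ge3N+2$ leaves enough room.

By properties 1 and 2 of Lemma 4, every answer depends only on columns already chosen. The answers are therefore consistent with the final $Q$. By property 4, the output has $Q>2\epsilon$.

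Apply Lemma 5 to the set consisting of the query points, the output and the minimiser of $Q$. The algorithm behaves identically on the resulting function $f$, so it fails on $f$.

It remains to check that $f$ is in the class. The right side of (17) is at most $k/2$.

- For $s=L$, the left side equals $\operatorname{tr}(I-\nabla^2f/L)$, so $f\in\mathcal S_k(L)$.
- For $s=2\lambda$, at most $k$ eigenvalues of $B$ lie below $2\lambda$. Every other eigenvalue $b$ has $b/(1+b/L)\ge\lambda$, so $f\in\mathcal F_k(L,\lambda)$.

This contradicts the guarantee of the algorithm. Hence $T+1\ge\frac1{16}M_0\log(LR^2/\epsilon)$. Since $M_0$ has order $k^{3/2}\sqrt{\kappa/\log N}$, part (a) follows. ∎

### D.4 Randomised Algorithms

Again assume $T\ge1$. Take $k'=k$, $\lambda'=2\lambda$ and $M=T+1$, and suppose that (15) holds. With $\omega=W^\top x$, write (16) as
$$Q(x)=\tfrac L4\|x\|^2-\sum_{j=1}^M\phi_j,$$
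where $\phi_1=\frac L8\omega_1^2-E_1$ and, for $j\ge2$,
$$\phi_j=\tfrac L8(\omega_{j-1}^2+\omega_j^2)-E_j+\tfrac L8\,\omega_M^2\mathbf 1_{j=M}.$$
All the $\phi_j$ are convex. For $j\ge2$, they are quadratic forms in $(\omega_{j-1},\omega_j)$.

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$. For small $\eta>0$, define
$$\vartheta_j=\vartheta\Big(\eta\log\frac{\omega_{j-1}^2+\omega_j^2}{R^2+\|x\|^2}\Big),\qquad f_W=\tfrac L4\|x\|^2-\phi_1-\sum_{j\ge2}\vartheta_j\phi_j .$$

Let $\varrho=\|(\omega_{j-1},\omega_j)\|$. The first two derivatives of $\vartheta_j$ are $O(\eta/\varrho)$ and $O(\eta/\varrho^2)$, while $\phi_j=O(L\varrho^2)$ and $\nabla\phi_j=O(L\varrho)$. Therefore, uniformly in $n$ and $W$,
$$\nabla^2Q-O(\eta LM)I\preceq\nabla^2f_W\preceq\big(\tfrac L2+O(\eta LM)\big)I,$$
$$0\le f_W-Q\le LMe^{-1/\eta}(R^2+\|x\|^2).$$
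For small $\eta$, it follows that $f_W\in\mathcal F_k(L,\lambda)$, that its minimiser has norm at most $R$, and that its minimum is at most $\epsilon$.

Any $\epsilon$-minimiser of $f_W$ then satisfies $Q\le2\epsilon$. On that set, $\|x\|$ is bounded and $|\omega_M|$ is bounded away from zero, uniformly in $n$ and $W$. Put $\delta=\frac12e^{-1/\eta}$. After decreasing $\eta$ if necessary, every $\epsilon$-minimiser has $|\omega_M|>\delta\|x\|$.

Now choose $W$ uniformly at random. Run the algorithm against a modified oracle that, in iteration $t$, omits the terms with $j>t$. The queries of iteration $t$ then depend only on $w_1,\dots,w_{t-1}$ and the algorithm's own randomness. Treat the output as a query of iteration $M$.

For a query $x$ of iteration $t$ and any $i\ge t$, Chebyshev's inequality gives
$$\mathbb P\big(|\langle w_i,x\rangle|>\delta\|x\|\big)\le\frac1{\delta^2(n-M)} .$$
For large $n$, with probability at least $9/10$ none of these events occurs. In that case every omitted $\vartheta_j$ vanishes near the query point, so the modified run coincides with the run on $f_W$. The output also has $|\omega_M|\le\delta\|x\|$, so it is not an $\epsilon$-minimiser.

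For some $W$, the success probability is therefore at most $1/10$. This contradiction shows that (15) fails, which proves part (b). ∎
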